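# Estimating the number of k-colourings of a graph of low local edge-connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let Λ be the largest number of edge-disjoint paths joining two vertices of a graph. It is at most the maximum degree, and can be arbitrarily smaller. For every δ > 0 we give a fully polynomial randomised approximation scheme for the number of k-colourings when $k\ge(1+\delta)\Lambda$ and $k\ge k_0(\delta)$, with no restriction on degrees. The leading constant 1 is best possible unless NP = RP. We also give a scheme for all $k\ge2\Lambda+1$, and one for graphs with no immersion of $K_t$, when t is fixed and $k\ge2(t-1)^2$.

**Keywords.** Gomory–Hu tree, Maxmaxflow, Randomised approximation scheme, Rapidly mixing Markov chains, Vertex colouring of graphs.

## 1 A sampling procedure for graphs with small cuts

Let $G=(V,E)$ be a simple graph on n vertices, let $C=\{0,\dots,k-1\}$, and let $\Omega(G)$ be the set of proper colourings $V\to C$. Write Δ for the maximum degree and $\Lambda=\Lambda(G)$ for the largest number of edge-disjoint paths between two distinct vertices. Then $\Lambda\le\Delta$, and Λ does not increase on passing to a subgraph.

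If D is the set of edges crossing a cut, each edge of D is monochromatic with probability $1/k$ in a random colouring of $G-D$. Hence

$$|\Omega(G)|\ge\left(1-\frac{|D|}{k}\right)|\Omega(G-D)|. \tag{1}$$

By induction, colourings exist whenever $k\ge\Lambda+1$, however large the degrees. This is classical; Stiebitz and Toft [13] prove the corresponding version of Brooks' theorem.

Algorithms for counting have been analysed in terms of Δ. Jerrum [9] gave a fully polynomial randomised approximation scheme (fpras) for $k\ge2\Delta+1$, and asked how close one can come to the range where existence stops being trivial. After a long series of improvements, beginning with Vigoda [14], Boban et al. [2] reached $k\ge(1+o(1))\Delta$. Mizgerd [11], and independently Shao and Shi (see [11]), reached $k\ge\Delta+2$. For $3\le k<\Delta$ there is no fpras unless NP = RP [5, 6].

We show that for counting, as for existence, it is enough to have small cuts. There is an fpras when $k\ge(1+\delta)\Lambda$ and $k\ge k_0(\delta)$ (Theorem 3). Since $\Lambda\le\Delta$, the hardness result applies to $3\le k<\Lambda$, so the threshold is $(1+o(1))\Lambda$. A simpler analysis covers every $k\ge2\Lambda+1$, and also graphs in which only small sets of vertices are highly connected to one another (Theorem 4). Under the name *maxmaxflow*, Λ was proposed by Sokal as a replacement for Δ in bounds on chromatic roots (see [12]). We know of no published approximation scheme under a hypothesis on Λ alone.

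Graphs with small Λ may have many vertices of large degree. Take a Λ-regular graph, and replace each vertex by a large $(\Lambda-2)$-regular graph together with a hub adjacent to all its vertices. Attach the Λ old edges at distinct vertices other than the hub. No two vertices are now joined by more than Λ edge-disjoint paths, and the substitution can be repeated to any depth. Single-site recolouring is of no use in the presence of hubs: for fixed k, even the centre of a star waits an exponential time for a free colour.

Our procedure works on a tree. An *$(L,t)$-decomposition* of G is a rooted tree whose nodes carry non-empty *bags* of at most t vertices, which partition V. We require that, for every node v, at most L edges leave the union $X_v$ of the bags at or below v. The theorem of Gomory and Hu [7] supplies a $(\Lambda,1)$-decomposition in polynomial time. We process children before parents, and store N colourings of $G[X_v]$ at node v, as follows:

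1. Consider the experiment in which the bag of v is coloured uniformly at random (u.a.r.), and, for each child u, the set $X_u$ receives a random stored colouring with its colours permuted u.a.r. Let $\varrho_v$ be the probability that the outcome is a proper colouring of $G[X_v]$.
2. Store N independent outcomes of this experiment, each conditioned on being proper.

The estimate of $|\Omega(G)|$ is $k^n\prod_v\varrho_v$. Passing samples up a tree in this way is the idea of divide-and-conquer sequential Monte Carlo [10]; compare also [1].

The difficulty is the conditioning in step 2, since $\varrho_v$ can be exponentially small. We use Jerrum's Markov chain, with whole sets $X_u$ in place of vertices. Suppose we fix, for each child u, which of the edges leaving $X_u$ have equally coloured inner ends. What remains is a list-colouring problem of degree at most L, to which a theorem of [2] applies. Our work is to control these patterns of coincidences. Section 4 shows that they cannot slow the chain if their effect on the surroundings is concentrated. Section 5 proves that concentration, with a bound that does not deteriorate with the depth of the tree.

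## 2 Gadgets, networks and approximate counting

Given G, k and $\varepsilon\in(0,1]$, an *fpras* returns a number within a factor $1\pm\varepsilon$ of $|\Omega(G)|$ with probability at least 3/4, in time polynomial in n and $\varepsilon^{-1}$. An *almost uniform sampler* returns a random map $V\to C$ whose law is within variation distance ε of uniform on $\Omega(G)$, when that set is non-empty. If $k>n^2/\varepsilon$, a uniformly random map is proper with probability at least $1-\varepsilon/2$, and both tasks are trivial. So running times may be polynomial in k as well.

Fix a constant $R\ge2$. A distribution on colourings is *symmetric* if it is invariant under permutations of C. A *gadget* is a set P of at most $(1-1/R)k$ *ports*, together with a symmetric distribution μ on $C^P$. The *pattern* π of $y\in C^P$ is the partition of P into *blocks* of equal colour. We consider only patterns of positive probability.

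A *boundary condition* is a partial map x from P to C. We say that y *avoids* x if $y_p\ne x_p$ wherever $x_p$ is defined. Put

$$w(\pi,x)=\mu(y\text{ avoids }x\mid\pi).$$

Given π, each $y_p$ is uniform on C, so $1/R\le w\le1$. Let $\mu^x$ be μ conditioned on avoiding x. For every colouring y and pattern π,

$$\mu^x(y)\le R\,\mu(y),\qquad \mu^x(\pi)\ge\mu(\pi)/R. \tag{2}$$

Two ports are *twins* if they have the same colour with probability 1. For $0<\gamma\le1$, a gadget is *γ-steady* if

- (S1) $\operatorname{Var}_\mu w(\pi,x)\le\gamma^6$ for every boundary condition x;
- (S2) $\mu(y_p=y_{p'})\le R/k$ whenever p and p′ are not twins.

A *network* $\mathcal N$ consists of gadgets $(P_v,\mu_v)$, $1\le v\le m$, and some constraints. A constraint has the form $y_p\ne y_{p'}$, for ports of different gadgets, or $y_p\ne c$, for a fixed colour c. Each port occurs in at most one constraint. Let ν be $\prod_v\mu_v$ conditioned on all the constraints. Given the colours $y_{-v}$ of the other gadgets, $y_v$ has law $\mu_v^x$ for the boundary condition x imposed by the constraints.

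Every combination of patterns has positive probability under ν. Indeed, we can colour the gadgets in turn: among the k translates modulo k of any $y_v$, at most $|P_v|<k$ violate a constraint.

The Markov chain $M(\mathcal N)$ chooses v u.a.r., draws $y_v'$ from $\mu_v$, and replaces $y_v$ by $y_v'$ if no constraint is violated. Write $E_v$ for conditional expectation given $y_{-v}$. The transition operator is the average over v of $(1-a_v)I+a_vE_v$, where the acceptance probability $a_v\in[1/R,1]$ depends only on $y_{-v}$. So the chain is reversible with respect to ν and has non-negative eigenvalues. Its Dirichlet form is at least $\mathcal E(F)/(Rm)$, where

$$\mathcal E(F)=\sum_v\mathbb E_\nu\operatorname{Var}(F\mid y_{-v}).$$

If its spectral gap is λ, its variation distance from ν after T steps from y is at most $e^{-\lambda T}/\nu(y)$.

## 3 An fpras for graphs of low local edge-connectivity

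Two lemmas, proved in Sections 4 and 5, carry the analysis.

**Lemma 1** *There are constants $\gamma\in(0,1]$, K and $k_1$, depending only on R, such that $M(\mathcal N)$ has spectral gap at least $1/(Kkm)$ in each of these cases:*

*(a) every gadget has fewer than $k/2$ ports;*

*(b) $k\ge k_1$ and every gadget is γ-steady.*

A graph H gives rise to a gadget when we place ports at its vertices, possibly several at one vertex, and read their colours from a uniform element of $\Omega(H)$.

**Lemma 2** *With γ as chosen in Section 4, there is $k_0=k_0(R)\ge k_1$ with the following property. If $k\ge k_0$ and $\Lambda(H)\le(1-2/R)k$, every gadget arising from H satisfies (S1) and (S2) with their right-hand sides halved.*

Their consequences are the main results.

**Theorem 3** *For every $\delta>0$ there is $k_0(\delta)$ such that the k-colourings of graphs G satisfying*

$$k\ge(1+\delta)\Lambda(G)\quad\text{and}\quad k\ge k_0(\delta)$$

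*admit an fpras and a polynomial-time almost uniform sampler. Both k and Λ may grow with n.*

**Theorem 4** *For any G and k, let t be the size of a largest set of vertices in which every pair is joined by at least $k/2$ edge-disjoint paths. Approximate counting and almost uniform sampling of k-colourings are possible in time $t^t\operatorname{poly}(n,\varepsilon^{-1})$. In particular, there is an fpras whenever $k\ge2\Lambda+1$.*

We first study the *ideal* procedure, in which steps 1 and 2 are performed exactly, on an $(L,t)$-decomposition with $L\le(1-1/R)k$. If some bag is not k-colourable the answer is 0, so assume that all are. Then G is colourable by (1), and every $\varrho_v$ is positive. Let $\hat\mu_v$ be the law of a random colouring stored at v, with its colours permuted u.a.r.

**Lemma 5** *Fix a node $v_0$, a function $g:\Omega(G[X_{v_0}])\to[1,2]$, and $\xi\in(0,1)$. Except with probability $2n\exp(-N\xi^2/2R^2)$,*

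$$(1-\xi)^n\le\frac{k^{|X_{v_0}|}\,\hat\mu_{v_0}(g)\prod_v\varrho_v}{\sum_\sigma g(\sigma)}\le(1+\xi)^n,$$

*where the product is over the nodes at or below $v_0$.*

**Proof** Consider only the subtree at $v_0$, and extend g by zero to improper colourings. At any stage of the procedure, form a random colouring σ of $X_{v_0}$ as follows. For each maximal processed node u, colour $X_u$ according to $\hat\mu_u$. Colour the remaining vertices uniformly, all choices being independent. Let W be $\mathbb E\,g(\sigma)$ times the product of $\varrho_u$ over all processed nodes. The ratio in the statement is the final value of W divided by its initial value.

Suppose v is about to be processed. For $\tau\in\Omega(G[X_v])$, let $h(\tau)$ be the expectation of g when $X_v$ receives τ with its colours permuted u.a.r., and $X_{v_0}\setminus X_v$ is coloured as above. Processing v multiplies W by

$$\frac{N^{-1}\sum_{i=1}^Nh(\tau_i)}{\mathbb E\,h(\tau_1)},$$

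where $\tau_1,\dots,\tau_N$ are the stored samples, which are independent given the past.

Let $b>0$ be the probability that $X_{v_0}\setminus X_v$ is properly coloured. Whatever its colouring, each of the at most L edges joining it to $X_v$ is monochromatic with probability $1/k$. So $b/R\le h\le2b$. By Hoeffding's inequality, the multiplier lies in $1\pm\xi$ except with probability $2\exp(-N\xi^2/2R^2)$. There are at most n nodes. □

**Proof of Theorems 3 and 4** For Theorem 3, use a $(\Lambda,1)$-decomposition and take $R=2(1+1/\delta)$, so that $\Lambda\le(1-2/R)k$. For Theorem 4, take $R=2$ and contract the edges of weight at least $k/2$ in a Gomory–Hu tree. Being joined by at least $k/2$ edge-disjoint paths is a transitive relation, so this gives an $(L,t)$-decomposition with $L<k/2$.

*The ideal procedure.* Associate with node v the gadget having a port at the inner end of each edge leaving $X_v$, with colours drawn from $\hat\mu_v$. Call this the *empirical* gadget. The *true* gadget uses the uniform distribution on $\Omega(G[X_v])$ instead. Put

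$$\xi=\frac{\min\{\varepsilon,\gamma^6,1/k\}}{20n}.$$

At every node, apply Lemma 5 to these functions:

- the constant 1;
- $1+(w(\pi,x)-\bar w_x)^2$ for each boundary condition x, where $\bar w_x$ is the mean of $w(\pi,x)$ in the true gadget;
- $1+\mathbf 1[\sigma(u)=\sigma(u')]$ for each pair of vertices $u,u'\in X_v$.

There are at most $1+(k+1)^k+n^2$ of them per node. So, for some N polynomial in n, k and $\varepsilon^{-1}$, all the conclusions hold except with probability $\varepsilon/10$. Call such a run *good*.

In a good run, $k^n\prod_v\varrho_v$ is within a factor $(1\pm\xi)^n$ of $|\Omega(G)|$. Dividing the conclusion for g by that for 1 also shows that the empirical mean of each listed g exceeds its true mean by at most

$$2\left[\left(\frac{1+\xi}{1-\xi}\right)^n-1\right]\le6n\xi. \tag{3}$$

In the setting of Theorem 3, Lemma 2 and (3) show that all empirical gadgets in a good run are γ-steady. In the setting of Theorem 4 they have fewer than $k/2$ ports. Either way, Lemma 1 applies to every network made from them.

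*Implementation.* At node v, list the at most $t^t$ partitions of the bag into at most k independent sets. Choose a representative colouring β of each, and let $p(\beta)$ be the probability that a random colouring of the bag induces that partition. Given β, the edges of $G[X_v]$ leaving the sets $X_u$ make the children's empirical gadgets into a network. Let $\varrho(\beta)$ be the probability that its constraints hold under the product distribution. Then $\varrho_v=\sum_\beta p(\beta)\varrho(\beta)$.

Every state of this network has probability at least $(Nk^k)^{-n}$, and Section 2 gives a starting state. So Lemma 1 lets us sample from it, or from the network with any subset of its constraints, to within variation distance ζ in polynomial time. We take $\zeta=\varepsilon/(100nN)$.

Adding the constraints one at a time expresses $\varrho(\beta)$ as a product of at most $|E|$ conditional probabilities. An unconstrained port takes a specified colour with probability at most $1/(k-L+1)\le1/2$, even given all the other gadgets. Each factor is therefore at least 1/2. The product estimator of [9, §3], followed by taking medians, estimates all the $\varrho(\beta)$ to within $1\pm\zeta$, except with probability ζ.

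For step 2, choose β in proportion to the estimate of $p(\beta)\varrho(\beta)$, and sample the port colours y from its network. For each child u, choose u.a.r. a stored colouring with the pattern of $y_u$, and then a permutation taking its port colours to $y_u$. Finally, permute all the colours u.a.r. The outcome is within variation distance $4\zeta$ of an ideal sample.

We can thus couple the actual and ideal runs. The probability that the ideal run is good, but the stored colourings differ or an estimate fails, is at most $5nN\zeta=\varepsilon/20$. With probability greater than 3/4, the output is therefore within a factor $(1\pm\xi)^n(1\pm\zeta)^n$, and hence $1\pm\varepsilon$, of $|\Omega(G)|$.

To sample, draw from $\hat\mu$ at the root. For any fixed $S\subseteq\Omega(G)$, apply Lemma 5 and (3) to the further function $1+\mathbf 1_S$. The output lies in S with probability at most $|S|/|\Omega(G)|+6n\xi+\varepsilon/4$. This bounds the variation distance by ε. □

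If t vertices are pairwise joined by $(t-1)^2$ edge-disjoint paths, then G contains an immersion of $K_t$, that is, edge-disjoint paths joining all pairs of some t vertices [3]. (By Menger's theorem, one of the vertices sends $t-1$ paths to each of the others, all edge-disjoint, and these can be paired off.) So Theorem 4 gives an fpras for graphs with no such immersion, for fixed t and all $k\ge2(t-1)^2$.

## 4 Rapid mixing

We use the following result for graphs of low degree.

**Theorem 6 (Boban et al. [2, Theorem 3.1])** *For every $R\ge1$ there are constants A and $k_2$ with the following property. Suppose $k\ge k_2$, and each vertex b of a simple graph has a list of at least $\deg(b)+k/R$ colours from C. Under the uniform distribution on proper list colourings σ, every real function F satisfies*

$$\operatorname{Var}F\le A\sum_b\mathbb E\operatorname{Var}(F\mid\sigma_{-b}).$$

Put $\theta=4R^2\gamma$, and fix $\gamma\in(0,1]$ so small that

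$$AR^2\theta^2\le\tfrac14\quad\text{and}\quad4R^4\theta\le\tfrac14. \tag{4}$$

Let $k_1=\max\{k_2,\gamma^{-2}\}$, and assume $k\ge k_1$ in the next two lemmas.

Constraining a set J of ports can change the colours of a gadget with probability of order $|J|/k$. The first lemma says that the pattern of a steady gadget is much less sensitive than this.

**Lemma 7** *Let $(P,\mu)$ be γ-steady, let x be a boundary condition, and let J be a set of ports on which x is undefined. Let $z\in C^J$ be random, with a symmetric law. For every function φ of the pattern,*

$$\mathbb E_z\big(\mu^{x\cup z}(\varphi)-\mu^x(\varphi)\big)^2\le\left(\frac{\theta|J|}{k}\right)^2\operatorname{Var}_\mu\varphi.$$

**Proof** We may condition on the pattern of z; each $z_p$ remains uniform. Put $j=|J|/k$, $w=w(\pi,x)$, $w'=w(\pi,x\cup z)$ and $d=w-w'$. Then $0\le d\le j$. With $\lambda=\mu(d)/\mu(w)\le Rj$, we have

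$$\mu^{x\cup z}(\varphi)-\mu^x(\varphi)=-\frac{\operatorname{Cov}_\mu(d-\lambda w,\varphi)}{\mu(w')}.$$

Define the seminorm $\|d\|_*=(\mathbb E_z\operatorname{Var}_\mu d)^{1/2}$. Since $\mu(w')\ge1/R$ and $\|\lambda w\|_*\le Rj\gamma^3$, it suffices to prove

$$\|d\|_*\le3R\gamma j. \tag{5}$$

If $j\ge\gamma^2$, this follows from (S1), which gives $\|d\|_*\le2\gamma^3$. Assume $j<\gamma^2$.

Given π, the quantity d is the probability that y avoids x and $y_p=z_p$ for some $p\in J$. From each set of twins in J sharing a value of z, keep one port, and call the resulting set J′. Put

$$q_p(\pi,c)=\mu(y\text{ avoids }x\mid\pi,\ y_p=c),\qquad d'=\frac1k\sum_{p\in J'}q_p(\pi,z_p).$$

For distinct $p,p'\in J'$ we have $\mu(y_p=z_p,\ y_{p'}=z_{p'})\le R/k^2$. This follows from (S2) if $z_p=z_{p'}$, and otherwise the probability is at most $1/k(k-1)$. By Bonferroni's inequalities, $0\le d'-d\le j$ and $\mu(d'-d)\le Rj^2$. Hence

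$$\|d'-d\|_*\le(Rj^3)^{1/2}\le\sqrt R\,\gamma j. \tag{6}$$

Now fix $p\in J'$. Obtain x′ from x by deleting the twins of p from its domain. Let $\chi(c)$ be 0 if x forbids c at a twin of p, and 1 otherwise. Then

$$q_p(\pi,c)=\chi(c)\,\mu(y\text{ avoids }x'\mid\pi,\ y_p=c).$$

Draw $y\sim\mu$ and an independent uniform colour c, and obtain y′ from y by exchanging the colours $y_p$ and c. Given π and c, the law of y′ is that of y conditioned on $y_p=c$. If exactly one of y and y′ avoids x′, then some port p′ in the domain of x′ has both $y_{p'}$ and $x_{p'}$ in $\{y_p,c\}$. For a given p′, (S2) and symmetry bound the probability of this by $\frac{R+1}k\cdot\frac2k$. Summing over p′,

$$\mathbb E\,\big|q_p(\pi,c)-\chi(c)\,w(\pi,x')\big|\le3R/k\le3R\gamma^2.$$

The difference lies in $[-1,1]$, so the same bound holds for its square. With (S1), this gives $\|q_p(\pi,z_p)\|_*\le\gamma^3+\sqrt{3R}\,\gamma$. Together with (6),

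$$\|d\|_*\le\big(1+\sqrt{3R}+\sqrt R\big)\gamma j,$$

which implies (5) because $R\ge2$. □

In a network, write π for the list of the patterns of all the gadgets. For a block B, let $\operatorname{Var}_BF$ be the conditional variance of F given π and the colours of all the other blocks. Put

$$\mathcal S(F)=\mathbb E_\nu\sum_B\operatorname{Var}_BF.$$

**Lemma 8** *In a network of γ-steady gadgets, every real function F satisfies*

$$\operatorname{Var}_\nu F\le4\,\mathcal E(F)+2A\,\mathcal S(F).$$

The proof treats colours and patterns separately, in the spirit of two-scale arguments [8]. Expanding the square of a generator and solving its Poisson equation are devices of the Bochner method, as used in [2].

**Proof** Given π, the distribution ν is uniform on the list colourings of a graph whose vertices are the blocks. Two blocks are adjacent if they belong to one gadget or share a constraint, and constraints $y_p\ne c$ delete colours from lists. A block B of gadget v has at most $|P_v|-|B|$ neighbours in its own gadget, and occurs in at most $|B|$ constraints. Its list size therefore exceeds its degree by at least $k-|P_v|\ge k/R$. In particular, B always has at least $k/R$ available colours, and Theorem 6 gives

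$$\mathbb E\operatorname{Var}(F\mid\pi)\le A\,\mathcal S(F). \tag{7}$$

Let $\mathcal L=\sum_v(I-E_v)$, so that $\mathcal E(F)=\langle F,\mathcal LF\rangle$ in $L^2(\nu)$. Let f be a function of π alone. Write $s_v^2$ for its variance when $\pi_v$ is drawn from $\mu_v$ with the other patterns fixed. By (2),

$$\sum_v\mathbb E\,s_v^2\le R\,\mathcal E(f). \tag{8}$$

*Step 1: $\mathcal Lf$ depends little on the colours.* Fix π, a block B, and the colours of the other blocks. Let $e_{Bv}$ be the number of constraints joining B to gadget v. The colour c of B has density at most R with respect to the uniform distribution. It affects $E_vf$ only through a boundary condition equal to c on $e_{Bv}$ ports. Lemma 7 therefore gives

$$\operatorname{Var}_B(E_vf)\le R\,(\theta e_{Bv}/k)^2s_v^2.$$

The function f itself does not depend on c. Since $\sum_ve_{Bv}\le k$, the triangle and Cauchy–Schwarz inequalities give

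$$\operatorname{Var}_B(\mathcal Lf)\le R\theta^2\Big(\sum_v\frac{e_{Bv}}ks_v\Big)^2\le R\theta^2\sum_v\frac{e_{Bv}}ks_v^2.$$

Sum over B, using $\sum_Be_{Bv}\le k$. By (7), (8) and (4),

$$\mathbb E\operatorname{Var}(\mathcal Lf\mid\pi)\le AR^2\theta^2\,\mathcal E(f)\le\tfrac14\mathcal E(f). \tag{9}$$

*Step 2: $\mathcal Lf$ is not small.* We have

$$\|\mathcal Lf\|^2=\mathcal E(f)+\sum_{u\ne v}\langle f-E_uf,\ f-E_vf\rangle.$$

Fix $u\ne v$, joined by $e_{uv}$ constraints, and put $\alpha=\theta e_{uv}/k$. Condition on all the other gadgets, and subtract a constant so that f has conditional mean zero. Until (10), norms and expectations refer to this conditional law. Then

$$\langle f-E_uf,\ f-E_vf\rangle=\|f-E_uf-E_vf\|^2-\langle E_uf,E_vf\rangle.$$

The law of $y_v$ is a mixture of distributions $\mu_v^x$, so it obeys both bounds in (2), and likewise for $y_u$. Let $V_0$ be the variance of f under $\mu_u\times\mu_v$. By (2) and the Efron–Stein inequality,

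$$\|f\|^2\le R^2V_0,\qquad V_0\le R\,\mathbb E(s_u^2+s_v^2).$$

Let x be the boundary condition imposed on u by the constraints not involving v, and put $\varphi(\pi_v)=\mu_u^x\big(f(\cdot,\pi_v)\big)$. Jensen's inequality and (2) give $\operatorname{Var}_{\mu_v}\varphi\le RV_0$.

Replace the law of $y_v$ by $\mu_v$, at the cost of a factor R, and apply Lemma 7 to gadget u for each fixed $\pi_v$. This gives

$$\|E_uf-\varphi\|^2\le R\alpha^2V_0.$$

In the same way, Lemma 7 applied to gadget v gives a constant κ with

$$\|E_v\varphi-\kappa\|^2\le R\alpha^2\operatorname{Var}_{\mu_v}\varphi\le R^2\alpha^2V_0.$$

Since $E_v$ is self-adjoint and f has mean zero,

$$\langle E_uf,E_vf\rangle=\langle E_uf-\varphi,E_vf\rangle+\langle E_v\varphi-\kappa,f\rangle\le2R^2\alpha V_0\le2R^3\alpha\,\mathbb E(s_u^2+s_v^2). \tag{10}$$

Remove the conditioning and sum over ordered pairs, using $\sum_ue_{uv}\le k$. By (8) and (4),

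$$\|\mathcal Lf\|^2\ge(1-4R^4\theta)\,\mathcal E(f)\ge\tfrac34\mathcal E(f).$$

Subtracting (9), we obtain

$$\|\mathbb E(\mathcal Lf\mid\pi)\|^2\ge\tfrac12\mathcal E(f). \tag{11}$$

*Step 3: general functions.* The map $f\mapsto\mathbb E(\mathcal Lf\mid\pi)$ is self-adjoint on functions of π. Its kernel consists of the constants, by (8) and the fact that every combination of patterns occurs. So if F has mean zero, we can write $\bar F:=\mathbb E(F\mid\pi)=\mathbb E(\mathcal Lf\mid\pi)$ for some f. By (7) and (9),

$$\|\bar F\|^2=\langle F,\mathcal Lf\rangle-\langle F-\bar F,\ \mathcal Lf-\bar F\rangle\le\Big(\sqrt{\mathcal E(F)}+\tfrac12\sqrt{A\mathcal S(F)}\Big)\sqrt{\mathcal E(f)}.$$

By (11), $\mathcal E(f)\le2\|\bar F\|^2$. Hence $\|\bar F\|^2\le4\mathcal E(F)+A\mathcal S(F)$, and adding (7) completes the proof. □

**Proof of Lemma 1** By Section 2, it suffices to show that $\operatorname{Var}_\nu F\le O_R(k)\,\mathcal E(F)$.

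For (b), let p be a port of gadget v and let $B(p)$ be its block. The variance $\operatorname{Var}_{B(p)}F$ conditions on more than $y_{-v}$, so its mean is at most $\mathbb E\operatorname{Var}(F\mid y_{-v})$. Summing over ports gives $\mathcal S(F)\le k\mathcal E(F)$, and Lemma 8 applies.

For (a) we use a coupling, as in [9]. Let $L<k/2$ bound the number of ports in a gadget. If x and x′ differ at j ports, then $\mu^x$ and $\mu^{x'}$ are at variation distance

$$1-\frac{\mu(y\text{ avoids both})}{\max\{\mu(y\text{ avoids }x),\ \mu(y\text{ avoids }x')\}}\le\frac j{k-L}.$$

Run two copies of the chain $m^{-1}\sum_vE_v$, choosing the same gadget in both and coupling its updates optimally. Each gadget on which the copies disagree affects at most L ports of other gadgets. So the expected number of disagreements contracts at each step by a factor of at most

$$1-\frac1m\Big(1-\frac L{k-L}\Big)\le1-\frac1{km}.$$

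This chain therefore has spectral gap at least $1/(km)$, which says that $\operatorname{Var}_\nu F\le k\mathcal E(F)$. □

## 5 Steadiness

It remains to show that graphs give steady gadgets. We cut the graph in a bounded number of places, so that each piece becomes a network of smaller gadgets, to which Lemma 8 applies by induction. The constants in Lemma 8 do not depend on the graph, so nothing is lost from one level to the next.

**Proof of Lemma 2** Any two vertices of H are separated by at most $(1-2/R)k$ edges. When these are deleted, the two vertices have the same colour with probability $1/k$. By (1),

$$\Pr\nolimits_H\big(\sigma(u)=\sigma(u')\big)\le R/2k\qquad(u\ne u'), \tag{12}$$

where the subscript indicates a uniform colouring of H. This is the required form of (S2). We prove (S1), with bound $\gamma^6/2$, by induction on the number of vertices. A single vertex has only one pattern, so there is nothing to prove in that case.

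*Step 1: the function to be concentrated.* Fix a boundary condition x, and let $C_u$ be the set of colours that it forbids at ports placed at vertex u. Call u a *terminal* if $C_u\ne\emptyset$. The set T of terminals has at most k elements. Give a set U of vertices the weight $\lambda(U)=k^{-1}\sum_{u\in U}|C_u|$, so that $\lambda(T)\le1$. For an arbitrary map $\sigma:T\to C$, put

$$F(\sigma)=\Pr\nolimits_g\big(g(\sigma(u))\notin C_u\text{ for all }u\in T\big),$$

where g is a uniform permutation of C. For a colouring of H this equals $w(\pi,x)$, so we must bound $\operatorname{Var}_HF$. The function F takes values in $[0,1]$ and is invariant under permutations of C. Changing σ on U changes F by at most $\lambda(U)$.

Let τ be a random colouring of $U\subseteq T$ with a symmetric law, and let ω be a fixed colouring of $T\setminus U$. Let c and c′ be independent uniform colours, and write $(cc')$ for their transposition. We claim that

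$$\mathbb E\big(F((cc')\tau,\omega)-F(\tau,\omega)\big)^2\le4\lambda(U)/k^2. \tag{13}$$

The absolute difference is at most the weight of the vertices coloured c or c′ by τ. Since $F((cc')\tau,\omega)=F(\tau,(cc')\omega)$, it is also at most the weight of those coloured c or c′ by ω. Bound the square by the product of these two weights. Given c and c′, the first has mean at most $2\lambda(U)/k$. The second then has mean at most $2/k$. This proves (13).

The walk on permutations with steps $(cc')$ has spectral gap $2/k$ [4]. So (13) gives, for any fixed τ and ω,

$$\operatorname{Var}_gF(g\tau,\omega)\le\lambda(U)/k. \tag{14}$$

*Step 2: cutting the graph.* Put $\eta=\gamma^6/2R$, and root a Gomory–Hu tree of H. Repeatedly take a deepest vertex whose remaining subtree contains more than ηk terminals, and detach that subtree. Stop when there is no such vertex, or when it is the root. This deletes at most $1/\eta$ tree edges.

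Call the resulting components *parts*, and call the top vertex of a part its *centre*. Removing the centre from a part leaves subtrees, which we call *branches*. Each branch contains at most ηk terminals. It is joined to the rest of its part by at most $\Lambda(H)$ edges of H, since all these edges cross the cut of a single tree edge.

Let H′ be H with the edges between different parts removed. It is obtained by deleting at most $1/\eta$ cuts in succession, each of size at most $\Lambda(H)$. By (1),

$$\mathbb E_H\psi\le R^{1/\eta}\,\mathbb E_{H'}\psi\quad\text{for every }\psi\ge0. \tag{15}$$

*Step 3: removing coincidences within branches.* Order the terminals. Call a terminal *repeated* if an earlier terminal in its branch has the same colour. In each branch independently, give the repeated terminals distinct new colours, chosen u.a.r. from those not used on terminals of that branch. Call the resulting colouring $\tilde\sigma$, and put

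$$F_0(\sigma)=\mathbb E\big(F(\tilde\sigma)\mid\sigma\big).$$

By (12), a terminal is repeated with probability at most $\eta R/2$. Hence

$$\mathbb E_H|F-F_0|\le\eta R/2=\gamma^6/4. \tag{16}$$

The modification commutes, in distribution, with permuting the colours of a branch. In particular, if the colouring of a branch has any symmetric law, then $\tilde\sigma$ restricted to its terminals is a uniformly random injection.

*Step 4: the variance of $F_0$ in H′.* Fix the colouring outside one part Q, and the colour of the centre of Q. Make each branch Y of Q into a gadget arising from $H[Y]$, with distribution $\mu_Y$. It has one port for each edge joining Y to $Q\setminus Y$, and one unconstrained port at each terminal in Y. There are at most $(1-2/R+\eta)k\le(1-1/R)k$ ports. As $H[Y]$ has fewer vertices than H, the gadget is γ-steady by induction.

The edges of $H[Q]$ leaving branches make these gadgets into a network. Its distribution ν is the conditional law of the port colours in H′, and $F_0$ is a function of those colours. We bound the two terms in Lemma 8.

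Given the other gadgets, (2) allows us to replace the law of $y_Y$ by $\mu_Y$ at the cost of a factor R. Then $\tilde\sigma$ is a uniform injection on $T\cap Y$, independent of its values elsewhere. By Jensen's inequality and (14),

$$\mathbb E\operatorname{Var}(F_0\mid y_{-Y})\le R\,\lambda(Y)/k.$$

Next, recolouring a block of gadget Y from c to an available colour c′ applies $(cc')$ to $y_Y$. Different blocks have different colours c, and each c′ is chosen with probability at most $R/k$. So the contribution of this gadget to $\mathcal S(F_0)$ is at most

$$\frac R{2k}\,\mathbb E\sum_{c,c'\in C}\big(F_0((cc')y_Y,y_{-Y})-F_0(y)\big)^2\le\frac{2R^2\lambda(Y)}k,$$

where we have used (2), Jensen's inequality and (13). Lemma 8 now bounds the conditional variance of $F_0$ by $(4R+4AR^2)\lambda(Q)/k$.

We must also allow for the colour of the centre. A uniform colouring of $H[Q]$ can be written as $g\sigma^0$, where $\sigma^0$ is uniform with the centre coloured 0, and g is an independent uniform permutation. Its modification can be taken to be $g\tilde\sigma^0$. By Jensen's inequality and (14), the conditional mean of $F_0$ given $g(0)$ has variance at most $\lambda(Q)/k$.

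The parts are coloured independently in H′, and their weights sum to at most 1. The Efron–Stein inequality therefore gives

$$\operatorname{Var}_{H'}F_0\le\frac{1+4R+4AR^2}k. \tag{17}$$

*Step 5: conclusion.* Put $b=\mathbb E_{H'}F_0\in[0,1]$. By (15), (16) and (17),

$$\operatorname{Var}_HF\le\mathbb E_H|F-b|\le\frac{\gamma^6}4+\left(\frac{R^{1/\eta}(1+4R+4AR^2)}k\right)^{1/2}.$$

The constants A, γ and η depend only on R. Choosing $k_0\ge k_1$ so that the last term is at most $\gamma^6/4$ for $k\ge k_0$ closes the induction. □

## 6 Open questions

Theorem 3 determines the threshold only to first order, and the value of $k_0(\delta)$ given by the proof is very large. Is there an fpras whenever $k\ge\Lambda+1$? For small Λ we have only the bound $2\Lambda+1$ of Theorem 4.

We do not know whether steadiness is needed in Lemma 1(b). If symmetry alone sufficed, the quantity $k/2$ in Theorem 4 could be raised to $(1-o(1))k$. The argument of Section 5 does not cover this case, because two highly connected vertices need not satisfy (12).

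Our algorithm uses the cut tree explicitly. The Wang–Swendsen–Kotecký chain, which randomly reverses the components of a random two-coloured subgraph, can recolour a hub without knowing the tree. It is natural to ask whether that chain mixes rapidly in the range of Theorem 3.
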